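# Similarity-preserving Networks Tile a Randomly Sampled Sphere with $T^{d/(2d+5)}$ Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural populations often represent a continuous variable by tiling its range with localized receptive fields. Such tilings arise as optima of nonnegative similarity-preserving mapping (NSM), whose convex formulation leaves the size of the population free. How many neurons does the optimum recruit? Here, we answer this question for inputs on spheres. For $T$ equally spaced inputs on a ring, every optimal output Gramian has rank proportional to $T$. For $T$ independent uniform samples from the same ring, the rank drops to $T^{1/7+o(1)}$. On the $d$-dimensional sphere, we prove that the rank, the smallest network size, and the number of distinct receptive fields are all $T^{d/(2d+5)+o(1)}$. The law holds for every exact optimum and persists for a class of non-uniform densities. Therefore, although NSM assigns no cost to a neuron, sampling fluctuations select a population much smaller than the dataset.

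## 1 Introduction

Place cells, head direction cells and orientation-selective cells cover a low-dimensional stimulus manifold with overlapping receptive fields. A normative theory of these populations should predict both the shape of the fields and their number.

Sengupta, Tepper, Pehlevan, Genkin and Chklovskii [1] addressed the shape. Building on nonnegative similarity matching [2], they introduced an objective, NSM-1, whose optimality condition on a ring or a sphere is solved by the truncated cosines of the ring attractor model [3]. They also removed the constraint on the number of neurons, letting the data select it. Their symmetric solution consists of all rotated copies of one receptive field, which in the continuum limit is an infinite population.

In this paper, we ask how many neurons are selected when the inputs are a finite random sample. To our knowledge, the only available bound is that of Carathéodory's theorem: some optimum uses at most $T+1$ neurons. Tepper et al. [4] studied the rank and nonnegative factorizations of a related semidefinite relaxation on a regular ring. Later work has addressed online algorithms of fixed width [5] and the uniqueness of optimal neurons [6]. We contribute the following:

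- The exact growth exponent of the number of neurons for random inputs on spheres of every dimension.
- A proof that every neuron of every optimum on such a sample has asymptotically the receptive field width predicted in [1].
- A linear lower bound for equally spaced inputs, showing that the reduction is caused by randomness.

The closest results come from statistics. The nonparametric maximum likelihood estimator of a univariate Gaussian mixture has logarithmically many atoms [7]. Jiang [8] obtained a multivariate polylogarithmic bound by adding random weights to the likelihood. Both results use analytic kernels, whereas our neurons rectify, and our only randomness is in the input locations. On the line, the spacing $T^{-1/7}$ appears between the knots of 3-monotone density estimators [9], which also mix squared rectifiers. Sparsity of supervised ReLU networks has been analyzed through activation patterns [10], an idea we use at the finest scale of our argument. Ranks of random semidefinite programs are studied in [11, 12]. Like [11], we obtain a lower bound by comparing all small solutions with an explicit competitor.

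Sec. 2 defines the objective and the ways of counting neurons. Sec. 3 gives the optimality conditions and the continuum solution. Sec. 4 states the main theorem, and Sec. 5 explains its exponent. Complete proofs are in the Supplementary Material.

## 2 The Similarity-preserving Objective and its Output Dimensionality

Let the inputs $x_1,\dots,x_T$ lie on the unit sphere $S^d\subset\mathbb R^{d+1}$, $d\ge1$, and fix a similarity threshold $\alpha\in(0,1)$. The response of neuron $a$ to input $t$ is the entry $y_{at}$ of $\mathbf Y\in\mathbb R^{m\times T}$. With the output power normalized to one, the problem of [1] is

$$
\max_{\mathbf Y\ge0,\ \ \forall t:\ \sum_a y_{at}^2\le1}\ J(\mathbf Y),\qquad J(\mathbf Y)\equiv\frac1{T^2}\sum_{t,t'}(x_t\cdot x_{t'}-\alpha)\,Q_{tt'},\qquad \mathbf Q\equiv\mathbf Y^\top\mathbf Y. \tag{NSM-1}
$$

We call $\mathbf Y$ *optimal* if it attains the maximum over all $m$. Equivalently, $\mathbf Q$ solves the convex problem NSM-1a of [1] over the cone of completely positive matrices.

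A neuron can be split into proportional copies without changing $\mathbf Q$, so $m$ itself is not informative. We use three counts that ignore such splitting:

- $\operatorname{rank}\mathbf Q$, the dimension of the population activity.
- $\operatorname{cpr}\mathbf Q$, the smallest number of nonnegative neurons that produce $\mathbf Q$.
- $N(\mathbf Y)$, the number of distinct nonempty receptive fields $\{t:y_{at}>0\}$.

## 3 Optimality Conditions and the Continuum Solution

Let $\sigma$ be the uniform probability measure on $S^d$, $\|\cdot\|$ the norm of $L^2(\sigma)$, and $P_T$ the empirical measure of the inputs. We write $Mf=\int f\,dM$ for a measure $M$. For a weight and bias $z=(w,b)$, define

$$
\ell_z(x)=w\cdot x-b,\qquad u_z=[\ell_z]_+,\qquad q(z,z')=w\cdot w'-bb'/\alpha,\qquad q(z)=q(z,z).
$$

A response $f$ generates the Hebbian weight and bias $z_M(f)=(M(xf),\,\alpha Mf)$, which satisfy

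$$
q(z,z_M(f))=M(\ell_zf). \tag{1}
$$

Regard the $a$-th row of $\mathbf Y$ as a function $y_a$ on the inputs, and put

$$
z_a=(w_a,b_a)=z_{P_T}(y_a),\qquad g=\Big(\sum_a u_{z_a}^2\Big)^{1/2}.
$$

Then $J=\sum_aq(z_a)$ and $\sum_a|z_a|^2\le2$. We call $g$ the *gain*.

We call $\mathbf Y$ *stationary* if it satisfies the first-order optimality condition: its $t$-th column maximizes $\sum_a\ell_{z_a}(x_t)y_{at}$ over the nonnegative part of the unit ball, with the $z_a$ held fixed. This gives a form of [1, Proposition 1]:

$$
g(x_t)\,y_{at}=u_{z_a}(x_t),\qquad J(\mathbf Y)=P_Tg. \tag{2}
$$

We also need a quantitative version of the truncated cosine solution of [1].

**Proposition 1.** *There are $\tau_*\in(0,1)$ and $\lambda>0$ such that $u_v\equiv[v\cdot x-\tau_*]_+$ satisfies $z_\sigma(u_v)=\lambda(v,\tau_*)$ for all $v\in S^d$, and every nonnegative $f\in L^2(\sigma)$ satisfies*

$$
\|u_{z_\sigma(f)}-\lambda f\|^2\le(\lambda+\alpha)\big(\lambda\|f\|^2-q(z_\sigma(f))\big). \tag{3}
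$$

We call a probability density $p$ *tileable* if

$$
p^2=\int u_v^2\,d\mu(v) \tag{4}
$$

for a finite measure $\mu\ge c\sigma$, $c>0$. For the input distribution $P=p\sigma$, the continuum problem is then solved by the responses $u_v/p$, with centers distributed according to $\mu$ (Sec. A.1). This solution has gain $g_0=\lambda p$ and value $V=\lambda\|p\|^2$.

**Proposition 2.** *The uniform density is tileable for every $\alpha$. For almost every $\alpha$, so is every density in a $C^{d+5}$ neighborhood of it.*

## 4 Number of Neurons for Inputs on Symmetric Manifolds

### 4.1 Equally Spaced Inputs on the Ring

On a regular ring, the symmetric solution of [1] contains every shift of one receptive field. No other optimum can be much smaller.

**Proposition 3.** *Let $x_t=(\cos\frac{2\pi t}T,\sin\frac{2\pi t}T)$. There is $c(\alpha)>0$ such that, for large $T$, every optimal $\mathbf Y$ has $\operatorname{rank}\mathbf Q\ge c(\alpha)T$.*

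The proof (Sec. A.3) shows that the gain must be equal at all inputs, which forces receptive field edges to occur every few inputs along an arc.

### 4.2 Random Inputs on the Ring and on Higher-dimensional Spheres

From now on, the inputs are independent samples from $P=p\sigma$ with $p$ tileable, and

$$
\gamma\equiv\frac d{2d+5}.
$$

"With high probability" means with probability $1-O(T^{-n_0})$, where $n_0$ is fixed and arbitrarily large. For a nonzero row of a stationary $\mathbf Y$ with positive gain, write $\hat z_a=z_a/|w_a|=(v_a,\tau_a)$.

**Theorem 1.** *Fix $d$, $\alpha$ and a tileable $p$. There are $C,\kappa>0$ such that, for each $\varepsilon>0$, with high probability every optimal $\mathbf Y$ has the following properties.*

*(i) Every nonzero row has the form*

$$
y_{at}=|w_a|\,\frac{[v_a\cdot x_t-\tau_a]_+}{g(x_t)},\qquad|\tau_a-\tau_*|\le T^{-1/4},\qquad\|g-\lambda p\|_\infty\le T^{-\kappa}.
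$$

*(ii) Each of $\operatorname{rank}\mathbf Q$, $\operatorname{cpr}\mathbf Q$ and $N(\mathbf Y)$ lies between $T^\gamma/(\log T)^C$ and $T^{\gamma+\varepsilon}$.*

Thus, a randomly sampled ring is tiled by $T^{1/7+o(1)}$ receptive fields, and a 2-sphere by $T^{2/9+o(1)}$. The counts are exact: no weak neurons are discarded and no similar neurons are merged.

## 5 Origin of the Exponent

A heuristic balance explains $\gamma$. The network can improve its objective by adapting the density of neurons to the fluctuations of the sample. In spherical harmonics of degree about $k$, these fluctuations have size $(k^d/T)^{1/2}$. An order-one modulation of the neuron density at that degree changes the gain by about $k^{-(d+5)/2}$. Since the density cannot become negative, the network can follow the sample only up to $k\approx T^{1/(2d+5)}$. There are about $T^\gamma$ such modes.

To make this precise, define

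$$
\Delta=P_T-P,\qquad V_T=V+2\Delta g_0.
$$

We write $X\lessapprox X'$ or $X=\tilde O(X')$ for bounds that hold up to a fixed power of $\log T$. Up to $\tilde O(1/T)$, $V_T$ is the value of the continuum solution on the sample. We call $\mathbf Y$ *competitive* if it is stationary and $J(\mathbf Y)\ge V_T$.

**Proposition 4.** *There is $\kappa>0$ such that, with high probability:*

*(i) Every competitive $\mathbf Y$ satisfies $\|g-g_0\|_\infty\le T^{-\kappa}$ and $J(\mathbf Y)-V_T+\|g-g_0\|^2\lessapprox T^{\gamma-1}$.*

*(ii) Every feasible $\mathbf Y$ with $m$ rows satisfies $J(\mathbf Y)-V_T\lessapprox m/T$.*

*(iii) Every optimal $\mathbf Y$ satisfies $J(\mathbf Y)-V_T\gtrapprox T^{\gamma-1}$, and hence is competitive.*

Parts (ii) and (iii) show that about $T^\gamma$ neurons are necessary. Sec. A.7 shows that this many are linearly independent.

The upper bound cannot follow from the objective value alone, because many neurons could each contribute very little. We use stationarity instead (Sec. A.8). Every neuron is a point where a certain random function and its gradient both vanish, giving $d+2$ equations in $d+1$ parameters. We partition the parameters into cubes. At each scale, on all but about $T^\gamma$ cubes, the function is a polynomial plus sampling noise, up to a smaller error. A polynomial of bounded degree cannot cancel the noise and its gradient at many separated points. Counting occupied cubes from coarse to fine scales then gives the bound.

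## 6 Discussion

We have shown that the NSM objective determines a population size as well as a receptive field shape. The shape survives random sampling, while the size depends strongly on how the manifold is sampled. Regular and random samples of the ring have the same continuum limit, yet their optimal ranks grow as $T$ and $T^{1/7+o(1)}$.

The result also bears on computation. A factorization of width $T^{\gamma+\varepsilon}$ solves the completely positive program with no loss in value, and $\gamma<1/2$ in every dimension. Our upper bound applies to all competitive stationary points, so it does not require that an algorithm find the global optimum.

Our statements are asymptotic, with $d$, $\alpha$ and $p$ fixed, and concern the offline problem. We have not determined the factor $T^{o(1)}$. Densities that are not tileable and other manifolds remain open.

# Supplementary Material

## A Details of Derivations

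Throughout, $T$ is large. The constants in $\lesssim$, $\asymp$ and $\lessapprox$ may depend on $d,\alpha,p,n_0$, and in Sec. A.8 on $\varepsilon$. They never depend on $\mathbf Y$ or $m$. As charts of $S^d$ we use the radial projections of the faces of $[-1,1]^{d+1}$. A *cell of side $r$* is a grid cube in one of these charts.

### A.1 Proof of Proposition 1

The form $q(z_\sigma(f))$ is weakly continuous, and is positive on indicators of small caps. It therefore attains a maximum $\lambda>0$ on the nonnegative part of the unit ball of $L^2(\sigma)$. Thus $G(f)\equiv\lambda\|f\|^2-q(z_\sigma(f))$ is nonnegative for $f\ge0$. Also, $G(r)\le(\lambda+\alpha)\|r\|^2$ for every $r$.

Given $f\ge0$, put $\ell=\ell_{z_\sigma(f)}$, $r=[\ell]_+-\lambda f$ and $t=1/(\lambda+\alpha)$. Then $f+tr\ge0$, and

$$
\langle\lambda f-\ell,r\rangle=-\|r\|^2-\lambda\langle[-\ell]_+,f\rangle\le-\|r\|^2.
$$

Hence

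$$
0\le G(f+tr)=G(f)+2t\langle\lambda f-\ell,r\rangle+t^2G(r)\le G(f)-t\|r\|^2,
$$

which is Eq. (3). For a maximizer it gives $\lambda f=u_{z_\sigma(f)}$. The bias is positive and $f\ne0$, so $z_\sigma(f)$ is a positive multiple of some $(v,\tau_*)$ with $0<\tau_*<1$. Rotation invariance gives the claim for all $v$. $\square$

We record a consequence. Let $y_a\ge0$ be functions on $S^d$ with $|y|^2\equiv\sum_ay_a^2\le1$. Put $\bar z_a=z_P(y_a)=z_\sigma(py_a)$ and $\bar g=(\sum_au_{\bar z_a}^2)^{1/2}$. By Eq. (3) and the triangle inequality,

$$
\begin{aligned}
V-\sum_aq(\bar z_a)&=\lambda\,\sigma\big(p^2(1-|y|^2)\big)+\sum_aG(py_a)\\
&\ge\lambda\big\|p-p|y|\big\|^2+\frac{\big\|\bar g-\lambda p|y|\big\|^2}{\lambda+\alpha}\ \gtrsim\ \|\bar g-g_0\|^2.
\end{aligned} \tag{5}
$$

The same holds with an integral over neurons. The responses $u_v/p$ with measure $\mu$ attain $V$.

### A.2 Spherical Harmonics and Proof of Proposition 2

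Put $s=(d+5)/2$. By the Funk–Hecke formula, the kernel $[v\cdot x-\tau]_+^2$ acts on spherical harmonics of degree $k$ as a scalar $A_k(\tau)$. Rodrigues' formula and three integrations give

$$
A_k(\tau)=C_d\,(1-\tau^2)^{(d+4)/2}\,G^{s}_{k-3}(\tau),\qquad k\ge3,
$$

where $G_n^s$ is the Gegenbauer polynomial of index $s$, normalized by $G_n^s(1)=1$. We use two classical facts [13, Sec. 4.7 and Theorem 8.21.8]:

$$
(G_n^s)'=\tfrac{n(n+2s)}{2s+1}G_{n-1}^{s+1},\qquad G_n^s(\cos\psi)=\frac{C_s}{(n\sin\psi)^s}\Big[\cos\big((n+s)\psi-\tfrac{s\pi}2\big)+O(1/n)\Big].
$$

The second holds uniformly on compact subsets of $(0,\pi)$. Consequently, for $\tau$ in a compact subset of $(0,1)$ and fixed $i$,

$$
|\partial_\tau^iA_k|\lesssim(1+k)^{i-s},\qquad\text{and}\qquad\max(|A_k|,|A_{k+1}|)\gtrsim k^{-s}\ \text{ for large }k. \tag{6}
$$

The uniform density satisfies Eq. (4) with $\mu$ proportional to $\sigma$. For nearby densities, the same two facts give $|G_n^s|+|(G_n^s)'|/n\gtrsim n^{-s}$ for large $n$. On a compact interval, the set $\{|G_n^s|\le n^{-s-2}\}$ therefore has $O(n)$ components, each of length $O(n^{-3})$. Each $A_k$ has at most countably many zeros in $(0,1)$. By the Borel–Cantelli lemma, almost every $\tau$ satisfies $|A_k(\tau)|\gtrsim(1+k)^{-s-2}$ for all $k$.

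Proposition 1 gives $\alpha=\tau_*\,\sigma((v\cdot x)u_v)/\sigma(u_v)$, a smooth function of $\tau_*$. So the exceptional values of $\alpha$ also form a null set. For the other values, the inverse of the kernel is bounded from the Sobolev space $H^{d+5}$ to $H^{(d+1)/2}\subset C^0$. It maps $1$ to a positive constant. Hence it maps $p^2$ to a positive continuous function whenever $p$ is close to $1$ in $C^{d+5}$. $\square$

### A.3 Proof of Proposition 3

Define $\lambda_T$ as in Sec. A.1, with $P_T$ in place of $\sigma$. Testing $u_v$ gives $\lambda_T\ge\lambda-o(1)$. Every feasible $\mathbf Y$ has $J\le\lambda_TP_T|y|^2\le\lambda_T$, and the $T$ cyclic shifts of a maximizer, scaled by $T^{-1/2}$, attain this bound. At any optimum, therefore, every column has unit norm and every nonzero row is a multiple of a maximizer. By the analogue of Eq. (3), $u_{z_a}=\lambda_Ty_a$ and $g=\lambda_T$ at all inputs.

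For a nonzero row, $|w_a|\le b_a/\alpha$ and $\lambda_Tb_a=\alpha P_Tu_{z_a}\le\alpha(|w_a|-b_a)$. Hence

$$
\alpha\le\tau_a\le\alpha/(\alpha+\lambda_T).
$$

As the angle increases through the left edge of the arc $\{u_{z_a}>0\}$, the trigonometric polynomial representing $g^2$ changes by $+\ell_{z_a}^2$. At the right edge it changes by $-\ell_{z_a}^2$. In both cases, the third derivative of the change, evaluated at the edge, is

$$
-6|w_a|^2\tau_a\sqrt{1-\tau_a^2}<0.
$$

It remains negative within some distance $\theta_0(\alpha)$ of the edge. We take $\theta_0$ smaller than the length of every such arc.

The edges cut the ring into intervals. Call an interval *long* if it contains at least five inputs. On a long interval $g^2\equiv\lambda_T^2$, since $g^2$ has degree two there. The changes between two successive long intervals must sum to zero. By the sign of their third derivatives, the two intervals are at least $\theta_0$ apart.

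Hence some open arc of length $\theta_0$ meets no long interval. It contains $\gtrsim T$ edges separated by inputs. At least half are of the same type, say left edges. Evaluating the corresponding rows at the first input after each of these edges gives a triangular matrix with positive diagonal. $\square$

### A.4 Uniform Bounds on Sampling Fluctuations

Suppose a deterministic family of functions is bounded by a constant and has a $1/T$-net of size $T^{O(n)}$ in the supremum norm. Bernstein's inequality and a union bound show that, with high probability, all its members satisfy

$$
|\Delta\varphi|\lessapprox\sqrt{n/T}\,\|\varphi\|+n/T. \tag{7}
$$

We call the family *regular* if $n=1$. This covers bounded families with a bounded number of bounded parameters and Lipschitz constant $T^{O(1)}$. It also covers their products and unions of $T^{O(1)}$ such families.

**Lemma 1.** *Fix $\kappa\in(0,1)$ and a regular family, and put $\kappa'=\kappa/(d+2)$. With high probability, every $g=(\sum_au_{z_a}^2)^{1/2}$ with $\sum_a|z_a|^2\le2$ and $\|g-g_0\|_\infty\le T^{-\kappa}$ satisfies*

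$$
|\Delta(g-g_0)|\lessapprox T^{(\gamma-1)/2}\|g-g_0\|+T^{\gamma-1}, \tag{8}
$$

$$
|\Delta(\varphi/g-\varphi/g_0)|\le T^{-\kappa'}\sqrt{\rho/T}, \tag{9}
$$

*for all $\rho\ge1/T$ and all members $\varphi$ whose support has measure $O(\rho)$.*

*Proof.* Put $h=g^2-g_0^2$. By Eq. (4), $p$ is bounded above and below. The binomial series therefore expresses $g^{\pm1}-g_0^{\pm1}$, up to $O(T^{-2})$, as a fixed finite combination of terms $p^kh^j$ with $j\ge1$. Each $h^j$ is an integral of products

$$
\Phi=u_{z_1}^2\cdots u_{z_j}^2,\qquad|z_i|=1,
$$

against a signed measure of bounded total variation.

Let $\Pi$ be the orthogonal projection onto functions that are quadratic polynomials on each cell of side $r$. It is bounded on $L^\infty$. Its range has an orthonormal basis of $O(r^{-d})$ functions $e_i$, each supported on one cell and bounded by $O(r^{-d/2})$.

The products $\Phi$ have uniformly Lipschitz gradients, so $|\Phi-\Pi\Phi|\lesssim r^2$. This improves to $O(r^3)$ on cells that meet none of the sets $\{\ell_{z_i}=0\}$. The remaining cells have total measure $O(r)$. Thus the functions $r^{-2}(\Phi-\Pi\Phi)$ form a regular family with norms $O(r^{1/2})$.

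Split $h^j=\sum_i\langle h^j,e_i\rangle e_i+(1-\Pi)h^j$. For $r^{-d}\le T$, Eq. (7) gives $|\Delta(p^ke_i)|\lessapprox T^{-1/2}$. We apply the Cauchy–Schwarz inequality to the first part and integrate Eq. (7) over $\Phi$ in the second:

$$
|\Delta(p^kh^j)|\lessapprox T^{-1/2}\big(r^{-d/2}\|h\|+r^{5/2}\big)+1/T.
$$

Taking $r\asymp T^{-1/(2d+5)}$ proves Eq. (8). Since $|\langle h^j,e_i\rangle|\,\|e_i\|_\infty\lesssim\|h\|_\infty$, the same splitting gives

$$
|\Delta(\varphi p^kh^j)|\lessapprox\sqrt{\rho/T}\,\big(r^{-d}T^{-\kappa}+r^2\big).
$$

Taking $r\asymp T^{-\kappa'}$ proves Eq. (9). $\square$

In particular, Eqs. (7) and (9) give $|\Delta(\varphi/g)|\lessapprox T^{-1/2}$ on regular families.

### A.5 Proof of Proposition 4

**Part (i).** Let $\mathbf Y$ be competitive. Applying Eq. (7) to cells of side $\asymp T^{-1/(4d)}$ yields a coupling of $X\sim P$ and $X'\sim P_T$ with $\mathbb E|X-X'|^2\le T^{-2c}$, for some $0<c<1/4$. The functions $\mathbb E[y_a(X')\mid X]$ are feasible in Eq. (5), and their parameters satisfy $\sum_a|\bar z_a-z_a|^2\le T^{-2c}$. Since $J\ge V_T\ge V-\tilde O(T^{-1/2})$, Eq. (5) gives $\|g-g_0\|^2\lesssim T^{-c}$. Both gains are uniformly Lipschitz, so $\|g-g_0\|_\infty\le T^{-\kappa}$ for some $\kappa>0$. In particular, $g$ is bounded below.

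Now extend the rows to the sphere by $y_a=u_{z_a}/g$, and redefine $\bar z_a=z_P(y_a)$. By Lemma 1, $|z_a-\bar z_a|\lessapprox|z_a|T^{-1/2}$. Hence

$$
\|g-\bar g\|_\infty^2\lesssim\sum_a|z_a-\bar z_a|^2\lessapprox1/T.
$$

By Eq. (1), $\sum_aq(z_a,\bar z_a)=Pg$. Expanding $\sum_aq(z_a-\bar z_a)$ and using Eq. (2), we get

$$
\sum_aq(\bar z_a)=J-2\Delta g+\tilde O(1/T).
$$

Substitution in Eq. (5) gives a basic inequality of the type used in M-estimation [14]:

$$
J-V_T+c\|g-g_0\|^2\le2\Delta(g-g_0)+\tilde O(1/T). \tag{10}
$$

Together with Eq. (8), this proves (i).

**Part (ii).** We may assume that $\mathbf Y$ maximizes $J$ among matrices with $m$ rows and that $J\ge V_T$. Then Eq. (10) applies. Gains with $m$ terms and $\sum_a|z_a|^2\le2$ have $1/T$-nets of size $T^{O(m)}$. By Eq. (7), simultaneously for all $m$,

$$
|\Delta(g-g_0)|\lessapprox\sqrt{m/T}\,\|g-g_0\|+m/T. \tag{11}
$$

Eqs. (10) and (11) prove (ii).

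**Part (iii).** We perturb the neuron density to $\tilde\mu=\mu+\xi\sigma$, with $\|\xi\|_\infty$ below a small constant. Put

$$
h=\int u_v^2\,\xi(v)\,d\sigma(v),\qquad\tilde p=(p^2+h)^{1/2}.
$$

The responses $u_v/\tilde p$, integrated against $\tilde\mu$, produce a matrix $\mathbf Q$ with unit diagonal. It is feasible because the completely positive cone is closed.

Write $z_{P_T}(u_v/\tilde p)=\lambda(v,\tau_*)+r_v$. By Eq. (7), $|r_v|\lessapprox T^{-1/2}+\|h\|_\infty$. Eq. (1) and Proposition 1 give

$$
J=2\lambda P_T\tilde p-\lambda\|\tilde p\|^2+\int q(r_v)\,d\tilde\mu\ \ge\ V_T+\lambda\Delta(h/p)-\tilde O\big(\|h\|_\infty^2+1/T\big), \tag{12}
$$

where we used $\tilde p=p+h/(2p)+O(h^2)$.

Let $L=T^{1/(2d+5)}$. Let $e_1,\dots,e_n$ be an orthonormal basis of the spherical harmonics of those degrees $k\in[L,2L]$ for which $|A_k(\tau_*)|\ge cL^{-s}$. By Eq. (6), $n\asymp L^d=T^\gamma$. By the addition theorem, $\sum_ie_i^2\equiv n$.

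Put $\zeta_i=\Delta(e_i/p)$, so that $\mathbb E|\zeta|^2\asymp n/T$. The norm $|\zeta|$ is the supremum of an empirical process with variances $O(1)$ and envelope $O(\sqrt n)$. Talagrand's inequality [15] states that, with probability at least $1-2e^{-t}$,

$$
\big||\zeta|-\mathbb E|\zeta|\big|\lesssim\sqrt{t(1+\sqrt n\,\mathbb E|\zeta|)/T}+t\sqrt n/T.
$$

Since $n\le\sqrt T$, the fluctuations of $|\zeta|$ are $\tilde O(T^{-1/2})$. Thus $|\zeta|^2\asymp n/T$ with high probability.

With $k_i$ the degree of $e_i$, choose

$$
\xi=\beta\sum_i\frac{\zeta_ie_i}{A_{k_i}(\tau_*)},\qquad\text{so that}\qquad h=\beta\sum_i\zeta_ie_i,\qquad\Delta(h/p)=\beta|\zeta|^2.
$$

For fixed bounded coefficients $c_i$, the functions $\sum_ic_ie_i(x)e_i(\cdot)/p(\cdot)$ have supremum $O(n)$ and norm $O(\sqrt n)$. After division by $n$ they form a regular family indexed by $x$. Eq. (7) then gives

$$
\|h\|_\infty\lessapprox\beta\sqrt{n/T},\qquad\|\xi\|_\infty\lessapprox\beta L^s\sqrt{n/T}\asymp\beta.
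$$

For $\beta=(\log T)^{-C}$ with $C$ large, the perturbation is allowed, and Eq. (12) gives $J-V_T\gtrsim\beta n/T$. $\square$

### A.6 Proof of Theorem 1(i)

Let $\mathbf Y$ be competitive. For the rest of the paper, put

$$
f=g_0/g-1,\qquad\text{so that}\qquad\|f\|^2\lessapprox T^{\gamma-1}. \tag{13}
$$

By Eq. (2), every nonzero row has $0<\tau_a<1$ and

$$
\hat z_a=z_{P_T}(u_{\hat z_a}/g). \tag{14}
$$

The function $\chi(\tau)=\lambda\tau/\alpha-\sigma(u_{(v,\tau)})$ does not depend on $v$. It vanishes at $\tau_*$ and has derivative at least $\lambda/\alpha$. The last coordinate of Eq. (14) reads

$$
\chi(\tau_a)=\lambda\Delta(u_{\hat z_a}/g)+\sigma(u_{\hat z_a}f).
$$

The right-hand side is $\tilde O(T^{(\gamma-1)/2})=o(T^{-1/4})$. Together with Eq. (2) and Proposition 4, this proves Theorem 1(i). $\square$

We will need two geometric facts. First, subtract the last equation for two neurons. The functions $(u_z-u_{z'})/|z-z'|$ with $|z-z'|\ge1/T$ form a regular family, so the same estimate gives

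$$
|\tau_a-\tau_{a'}|\le T^{-1/4}|v_a-v_{a'}|\qquad\text{whenever }|\hat z_a-\hat z_{a'}|\ge1/T. \tag{15}
$$

Second, consider $z=(v,\cos\psi)$ and $z'=(v',\tau')$ with thresholds near $\tau_*$. Suppose that $0<|v-v'|\le c_0$ and $|\cos\psi-\tau'|\le c_0|v-v'|$, where $c_0$ is a small constant. The *meridians* of $z$ are the curves $x(\theta,\omega)=v\cos\theta+\omega\sin\theta$, indexed by unit vectors $\omega\perp v$. On the boundary of the field of $z$,

$$
\ell_{z'}(x(\psi,\omega))=(v'\cdot\omega)\sin\psi+O(c_0|v-v'|),
$$

and the error term does not depend on $\omega$. A coordinate of a uniformly distributed $\omega$ has bounded density on $[-\frac12,\frac12]$; for $d=1$ it avoids this interval. Hence

$$
\Pr_\omega\big\{|\ell_{z'}(x(\psi,\omega))|\le t\big\}\lesssim t/|v-v'|. \tag{16}
$$

### A.7 Proof of the Lower Bound in Theorem 1(ii)

We first compare the three counts. Rows with a common receptive field $S$ have the form $\mathbf 1_S\ell_{z_a}/g$. They span at most $d+2$ dimensions, and their contribution to $\mathbf Q$ depends only on $\sum_az_az_a^\top$. By Carathéodory's theorem,

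$$
\operatorname{rank}\mathbf Q\le\operatorname{cpr}\mathbf Q\lesssim N(\mathbf Y). \tag{17}
$$

It therefore suffices to bound the rank from below and $N$ from above.

**Many neurons are separated.** Let $\mathbf Y$ be optimal. Take a maximal $T^{-1/2}$-separated set of the $\hat z_a$, of size $k$, and group each neuron with its nearest member. By Carathéodory's theorem, each group can be replaced by $O(1)$ of its neurons, rescaled to preserve $\sum_az_az_a^\top$.

The contribution of a group to $g^2(x)$ is unchanged if its functions $\ell_{z_a}(x)$ all have the same sign. Otherwise, both the old and the new contribution are $O(T^{-1}\sum_a|z_a|^2)$, with the sum taken over the group. So $g$ is uniformly within $O(1/T)$ of a gain with $O(k)$ terms. Eqs. (10) and (11) give $J-V_T\lessapprox k/T$, and Proposition 4(iii) gives $k\gtrapprox T^\gamma$.

**Separated neurons are independent.** Keep $k'$ of the separated neurons, with $T^\gamma\lessapprox k'\le T^\gamma$, whose centers lie in a set of diameter $c_0$. Suppose that a combination $e=\sum_{a\le j}\beta_au_{\hat z_a}$ of these, with $j\ge1$ and all $\beta_a\ne0$, vanishes at every input.

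Consider the bands $B_a=\{|\ell_{\hat z_a}|\le t\}$, where $t=cT^{-1/2}/j$. By Eqs. (15) and (16), for small $c$ at least half of the meridian segments across $B_a$ meet no other band. On such a segment, $e$ is analytic on each side of the field boundary and has a corner there. It is therefore nonzero almost everywhere on at least one side. These segments are disjoint for different $a$, so

$$
P(e\ne0)\gtrsim jt\gtrsim T^{-1/2}.
$$

On the other hand, sets of the form $\{\sum_{a\le k'}\beta_au_{z_a}\ne0\}$ cut at most $T^{O(k')}$ subsets from any $2T$ points. Indeed, there are $T^{O(k')}$ activation patterns, and for each pattern the values are linear in the $O(k')$ coordinates of the $\beta_az_a$. By the $\epsilon$-net theorem [16], the probability that some such set of measure greater than $\epsilon$ contains no input is at most $T^{O(k')}2^{-\epsilon T/2}$. For $\epsilon\asymp T^{-1/2}$ this is negligible, because $\gamma<1/2$.

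Thus, with high probability, no such $e$ exists, and $\operatorname{rank}\mathbf Q\ge k'$. $\square$

### A.8 Proof of the Upper Bound in Theorem 1(ii)

Let $\mathbf Y$ be competitive. Fix $0<\varepsilon<\min(\kappa',1/8)$. Put $\eta=T^{-\varepsilon}$, and choose a power of two $\delta\asymp\eta^{1/(5(d+2))}$.

We describe $z=(v,\tau)$ by $\tau$ and the chart coordinates of $v$. We consider dyadic cubes $U$ in these $d+1$ coordinates that have side $\rho\in[1/T,\eta]$ and meet $\{|\tau-\tau_*|\le T^{-1/4}\}$. There are $O(T^{d+1})$ of them. A cube is *occupied* if it contains some $\hat z_a$. For a function $G$ on $U$, write

$$
\mathsf jG=(G,\rho\nabla G)\in\mathbb R^{d+2},\qquad\text{and put}\qquad\nu=\rho^{5/2}T^{-1/2}.
$$

**Neurons are double zeros.** Define

$$
F(z)=\lambda P_T(u_z^2/g)-\lambda q(z),
$$

with $g$ held fixed. By Eq. (1), its derivative in the direction $z'$ is $2\lambda q(z',z_{P_T}(u_z/g)-z)$. This vanishes at $\hat z_a$ by Eq. (14). Since $F$ is positively homogeneous of degree two on $\mathbb R^{d+2}$,

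$$
\mathsf jF(\hat z_a)=0. \tag{18}
$$

Let $z_U$ be the center of $U$, and define

$$
B_U=\{|\ell_{z_U}|\le C_1\rho\},\qquad C_U=\{\ell_{z_U}>C_1\rho\}.
$$

We choose $C_1$ so that $\|\ell_z-\ell_{z_U}\|_\infty\le(C_1-1)\rho$ for all $z\in U$. Then $\sigma(B_U)\lesssim\rho$, and on $U$ we have $F=Z+Z'+H+W$, where

$$
\begin{aligned}
Z(z)&=\Delta(\mathbf 1_{B_U}u_z^2/p), & Z'(z)&=\lambda\Delta\big(\mathbf 1_{B_U}u_z^2(1/g-1/g_0)\big),\\
H(z)&=\sigma(u_z^2f), & W(z)&=\lambda\Delta(\mathbf 1_{C_U}\ell_z^2/g)+\sigma(u_z^2)-\lambda q(z).
\end{aligned}
$$

The noise term $Z$ does not depend on $\mathbf Y$.

The vector $\rho^{-2}\mathbf 1_{B_U}\mathsf j(u_z^2)$ is bounded, and it changes by $O(\eta)$ when $z$ moves by $O(\eta\rho)$. By Eqs. (7) and (9), with high probability and on all cubes,

$$
|\mathsf jZ|\lessapprox\nu,\qquad|\mathsf jZ'|\lesssim\eta\nu,\qquad|\mathsf jZ(z)-\mathsf jZ(z')|\lessapprox\eta\nu\ \text{ if }|z-z'|\lesssim\eta\rho. \tag{19}
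$$

Let $n_1=\lceil s\rceil+\lceil1/\varepsilon\rceil+4$. We call $U$ *good* if some polynomial $R$ of degree at most $n_1$ satisfies

$$
\sup_U|\mathsf j(F-Z+R)|\le C_2\eta\nu,
$$

where $C_2$ is a large constant. The next count follows the adaptive partition idea of Birman and Solomyak [17].

**Lemma 2.** *At each scale, the number of occupied cubes that are not good is $\tilde O(\eta^{-2}T^\gamma)$.*

*Proof.* The term $Z'$ is controlled by Eq. (19). The term $W$ has bounded derivatives of every fixed order, so its Taylor error is $O(\rho^{n_1+1})=O(\eta\nu)$. It remains to approximate $H$.

Suppose first that $\rho<T^{-1/4}$. The functions $g^2$ and $p^2$, and hence $f$, have uniformly Lipschitz gradients. The third derivatives of $H$ in $\mathbb R^{d+2}$ are integrals of $f$, with smooth weights, over the smoothly varying sphere $\{\ell_z=0\}$. So $H$ has Lipschitz fourth derivatives. Its Taylor error is $O(\rho^5)=O(T^{-1/8}\nu)$, and every cube is good.

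Now suppose that $\rho\ge T^{-1/4}$. All the cubes then lie in the slab $|\tau-\tau_*|\le2\rho$. With $f_k$ the component of $f$ of degree $k$,

$$
H(v,\tau)=\sum_kA_k(\tau)f_k(v).
$$

Split this sum at $k=1/\rho$. Let $G$ be the lower part and $n=\lceil s\rceil$, or the upper part and $n=\lfloor s\rfloor$. In either case Eq. (6) gives

$$
\int_{\rm slab}|\nabla^nG|^2\lesssim\rho\sum_{k\text{ in }G}(1+k)^{2(n-s)}\|f_k\|^2\lesssim\rho^{1+2(s-n)}\|f\|^2.
$$

Since $n>1+(d+1)/2$, the Sobolev embedding and the Bramble–Hilbert lemma [18] give

$$
\inf_{\deg R<n}\ \sup_U|\mathsf j(G-R)|^2\lesssim\rho^{2n-d-1}\int_U|\nabla^nG|^2.
$$

By Eq. (13), the squared errors summed over cubes are $O(\rho^5\|f\|^2)=\tilde O(\nu^2T^\gamma)$. So at most $\tilde O(\eta^{-2}T^\gamma)$ cubes have error above $\eta\nu$. $\square$

Next, we show that the noise at separated points is nondegenerate. We call $(z_1,\dots,z_K)\in U^K$ *admissible* if the points are pairwise at least $\delta\rho$ apart and satisfy $|\tau_a-\tau_{a'}|\le T^{-1/4}|v_a-v_{a'}|$.

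**Lemma 3.** *Fix $K$ and $C$, and let $\rho\ge\eta^{-2}/T$. For every deterministic admissible tuple and all deterministic $t_1,\dots,t_K\in\mathbb R^{d+2}$,*

$$
\Pr\Big\{\max_a|\nu^{-1}\mathsf jZ(z_a)-t_a|\le\eta(\log T)^C\Big\}\lessapprox\big(\eta\,\delta^{-5/2}\big)^{(d+2)K}.
$$

*Proof.* Consider the bounded vector $X(x)=\rho^{-2}p^{-1}\mathbf 1_{B_U}\big(\mathsf j(u_{z_a}^2)\big)_{a\le K}$. We claim that, for every unit vector $\xi=(\xi_1,\dots,\xi_K)$,

$$
\operatorname{Var}_P(\xi\cdot X)\gtrsim\rho\,\delta^5. \tag{20}
$$

On $B_U$ we can write

$$
p\,\xi\cdot X=\sum_a\frac{u_{z_a}}\rho\,e_a,\qquad e_a(x)=\xi_{a0}\frac{\ell_{z_a}(x)}\rho+h_a\cdot x-\beta_a,
$$

where $h_a\perp v_a$ and $|\xi_{a0}|+|h_a|+|\beta_a|\asymp|\xi_a|$. Choose $a$ with $|\xi_a|\ge K^{-1/2}$ and write $\tau_a=\cos\psi$. The segments $|\theta-\psi|\le c_1\delta\rho$ of the meridians of $z_a$ lie in $B_U$.

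For at least a quarter of the directions $\omega$, the number $h_a\cdot\omega$ has size $\gtrsim|h_a|$ and the sign of $-\beta_a$. For these, $|e_a|\gtrsim|h_a|+|\beta_a|$ at the midpoint of the segment. By Eq. (16), if $c_1=c_1(K)$ is small, at most an eighth of all segments meet the boundary of another field. Consider a segment with the first property that meets no other boundary.

Along it, $e_a$ varies by at least $c\delta|\xi_{a0}|-|h_a|$. Combined with the midpoint bound, this gives $\sup|e_a|\gtrsim\delta$. For trigonometric polynomials of degree at most two on a short interval, the supremum is uniformly comparable to the root mean square over any subinterval of a quarter of its length. On an outer quarter of the segment, $|\ell_{z_a}|\gtrsim\delta\rho$. Hence $\sup|\ell_{z_a}e_a/\rho|\gtrsim\delta^2$.

On the two halves of the segment, $p\,\xi\cdot X$ is given by two such polynomials that differ by $\ell_{z_a}e_a/\rho$. At least one of them therefore has root mean square $\gtrsim\delta^2$ on its own half. Integrating over the segments gives $P(\xi\cdot X)^2\gtrsim\delta\rho\cdot\delta^4$. Since $X$ vanishes outside $B_U$, we have $(P(\xi\cdot X))^2\le P(B_U)\,P(\xi\cdot X)^2$, and Eq. (20) follows.

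Because $X$ is bounded, Eq. (20) implies $|Pe^{i\xi\cdot X}|\le\exp(-c\rho\delta^5|\xi|^2)$ for $|\xi|\le c$. Let $S=\sum_tX(x_t)$ and $n=(d+2)K$. For $r\ge1$, Esseen's inequality [19] gives

$$
\sup_y\Pr\{|S-y|\le r\}\lesssim r^n\int_{|\xi|\le c/r}|\mathbb Ee^{i\xi\cdot S}|\,d\xi\lesssim\Big(\frac r{\sqrt{T\rho\delta^5}}\Big)^n.
$$

Finally, $S-\mathbb ES=\sqrt{T\rho}\,\big(\nu^{-1}\mathsf jZ(z_a)\big)_a$. We take $r=\sqrt{KT\rho}\,\eta(\log T)^C\ge1$. $\square$

**Lemma 4.** *There is a constant $K$ such that, with high probability and for every competitive $\mathbf Y$, no good cube of side $\rho\ge\eta^{-2}/T$ contains $K$ points $\hat z_a$ that are pairwise at least $\delta\rho$ apart.*

*Proof.* By Eq. (15), such points form an admissible tuple $(z_a)$. By Eq. (18), some polynomial $R$ of degree at most $n_1$ satisfies $|\mathsf jZ(z_a)-\mathsf jR(z_a)|\le C_2\eta\nu$ for all $a$.

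Let $\zeta_a$ be the position of $z_a$ after $U$ is rescaled to the unit cube. Then $(\zeta_a,\nu^{-1}\mathsf jZ(z_a))_a$ lies within $O(\eta)$ of

$$
\Sigma=\big\{(\zeta_a,R(\zeta_a),\nabla R(\zeta_a))_{a\le K}:\ \zeta_a\in[0,1]^{d+1},\ \deg R\le n_1\big\}.
$$

This is a fixed semialgebraic set of dimension at most $(d+1)K+n_2$. Here $n_2$, the number of coefficients of $R$, does not depend on $K$. By Eq. (19), only the part of $\Sigma$ within a ball of radius $\tilde O(1)$ matters.

The part of a fixed $k$-dimensional semialgebraic set inside a ball of radius $r\ge\eta$ can be covered by $O((r/\eta)^k)$ balls of radius $\eta$ [20, Chapter 5]. Hence our point lies in one of $\tilde O(\eta^{-(d+1)K-n_2})$ deterministic balls of radius $O(\eta)$.

For each ball whose position coordinates include an admissible tuple, fix one such tuple $(z_a')$. Let $(t_a)$ be the remaining coordinates of the center. If our point lies in this ball, the last bound in Eq. (19) gives

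$$
\max_a|\nu^{-1}\mathsf jZ(z_a')-t_a|\lessapprox\eta.
$$

This event does not involve $\mathbf Y$. By Lemma 3 and the choice of $\delta$, its probability summed over all balls and cubes is

$$
\tilde O\Big(T^{d+1}\,\eta^{-(d+1)K-n_2}\,(\eta\delta^{-5/2})^{(d+2)K}\Big)=\tilde O\big(T^{d+1}\eta^{K/2-n_2}\big).
$$

For large $K$ this is $O(T^{-n_0})$. $\square$

**Counting receptive fields.** Choose a dyadic $\rho_0\in(\eta/2,\eta]$ and set $\rho_i=\delta^i\rho_0$. Let $I$ be the first index with $\rho_I<\eta^{-2}/T$. Then $I=O(1)$ and $\rho_I\ge1/T$. Let $N_i$ be the number of occupied cubes of side $\rho_i$.

Each cube has $\delta^{-(d+1)}$ subcubes at the next scale. They fall into $2^{d+1}$ parity classes, and distinct subcubes in one class are at least $\delta\rho_i$ apart. By Lemma 4, a good cube has at most $2^{d+1}K$ occupied subcubes. Lemma 2 then gives

$$
N_0\lesssim\eta^{-(d+1)},\qquad N_{i+1}\le2^{d+1}K\,N_i+\tilde O\big(\delta^{-(d+1)}\eta^{-2}T^\gamma\big).
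$$

Since $I$ is bounded, $N_I\lessapprox\eta^{-(d+3)}T^\gamma$.

Neurons in a cube $U$ of side $\rho_I$ have the same activation pattern outside $B_U$. By Eq. (7), $B_U$ contains $\tilde O(\eta^{-2})$ inputs. Half-spaces cut $O(n^{d+1})$ subsets from $n$ points of $\mathbb R^{d+1}$. So each such cube contributes $\tilde O(\eta^{-2(d+1)})$ receptive fields, and

$$
N(\mathbf Y)\lessapprox T^{\gamma+(3d+5)\varepsilon}.
$$

As $\varepsilon$ is arbitrarily small, this bound and Eq. (17) complete the proof of Theorem 1. $\square$
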